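# Kernel Query By Committee Learns Gaussian-Kernel Classifiers from Polylogarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Kernel Query By Committee* (KQBC) algorithm runs Query By Committee in the feature space of a kernel. The theorem which says that Query By Committee saves labels requires a finite-dimensional class and instances spread almost uniformly in feature space. Neither condition holds for the Gaussian kernel. We prove that the savings are nevertheless there. Let the instances have a density bounded above and below on a smooth bounded domain in $\mathbb R^d$, $d\ge4$. For almost every target which takes both labels, the information gain of KQBC stays bounded away from zero, and its error after $k$ labels is eventually at most $\exp(-ck^{1/d})$. No learner can improve the exponent $1/d$, even by asking arbitrary yes/no questions. For $d=1$ the information gain argument breaks down and KQBC asks for polynomially many labels. The main tool is a new quantitative uniqueness theorem for the decision boundary of a Gaussian process.

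## 1 Introduction

An active learner chooses which instances the teacher will label. In the *filtering* model the instances arrive at random, and the learner decides for each of them whether its label is worth paying for. The hope is to reach error $\epsilon$ with a number of labels polynomial in $\log(1/\epsilon)$. A passive learner needs about $1/\epsilon$ labels even for a threshold on a line.

The *Query By Committee* (QBC) algorithm [20] asks for a label when two random consistent hypotheses disagree. Freund, Seung, Shamir and Tishby [10] proved that its error decays exponentially if the class has finite VC dimension and the *expected information gain* of its queries is bounded below. They established this lower bound for linear separators under nearly uniform distributions. Bachrach, Fine and Shamir [1] gave a polynomial implementation. Gilad-Bachrach, Navot and Tishby [12, 13] then showed that the vote can be held in the span of the instances, which makes it possible to use kernels.

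Their work removes the dimension from the cost of a vote. It does not bound the number of labels, which the authors of [12] expected to grow with the dimension. With the Gaussian kernel the feature space is infinite-dimensional, and the instances lie on a thin curved subset of it. As far as we know, it has remained open whether KQBC saves labels exponentially in this case. Related rules for Gaussian process classifiers, such as [15], are also used without such a guarantee.

Exponential savings are known for other algorithms in other settings. These include linear separators under log-concave distributions [3] and smooth families with finitely many parameters [11]. For boundaries of finite smoothness the rates are polynomial [7]. The closest result is that of Wang [21], who obtains polylogarithmic label complexity when every decision boundary in the class is the graph of an infinitely smooth function.

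A kernel classifier need not have this form. It may have a small *island* of one label hidden inside the region of the other. Hidden islands are the classical obstacle to active learning [9]. A learner who never has to know that it is done can ignore them [2], while for a Bayesian learner who must decide when to stop, the general guarantee is only $o(1/\epsilon)$ labels [22]. QBC cannot ignore islands, since it keeps looking for them as long as its version space gives them appreciable weight.

In this paper we show that in dimension $d\ge4$ the labels collected near the decision boundary rule out islands everywhere else. As a result KQBC, with no modification, stops after $O(\log^d(1/\epsilon))$ labels. The reason is analytic continuation. The boundary is a real piece of a complex hypersurface, and we use Brownian motion on that hypersurface to show that a function of bounded kernel norm which nearly vanishes on the boundary is small everywhere.

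There are qualitative precedents for this. Multidimensional band-limited signals can often be recovered from their zero crossings [8], and the full complex zero set of a Gaussian analytic function is a set of uniqueness for the Fock space [18]. We need a statement which uses only a small real piece of the zero set, and which has an explicit rate.

## 2 The Query By Committee Algorithm and the Gaussian Kernel

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary. Instances are drawn independently from a distribution $\mu$ on $\Omega$ whose density lies between two positive constants. The kernel is $K(x,y)=e^{-|x-y|^2/2}$. Other widths are obtained by rescaling $\Omega$.

KQBC [12] draws a uniform direction in the span of the feature vectors of the labeled instances and the new instance, conditioned on agreeing with the known labels. A uniform direction is the direction of a standard Gaussian vector, so the prior behind KQBC is the Gaussian process with covariance $K$. Multiplying this process by $e^{|x|^2/2}$ changes no label and turns it into the random entire function

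$$f(z)=\sum_{\alpha\in\mathbb N^d}\xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad \xi_\alpha\ \text{independent real } N(0,1).\tag{1}$$

We denote its law by $\gamma$. As in [10], the target $f$ is drawn from the prior, and the label of $x$ is $\operatorname{sign}f(x)$. After $k$ queries the *version space* is $V_k=\{g: y_ig(x_i)>0,\ i\le k\}$ and the posterior is $\pi_k=\gamma(\cdot\mid V_k)$.

**Algorithm 1** Kernel Query By Committee [20, 12]

1. Draw the next instance $x$.
2. Draw $\operatorname{sign}g(x)$ and $\operatorname{sign}g'(x)$ for independent $g,g'\sim\pi_k$.
3. **If** the signs differ **then** obtain the label of $x$ and increase $k$.
4. **If** the last $t_k$ instances produced no query **then** return a hypothesis drawn from $\pi_k$, **else** go to step 1.

Here $t_k$ is the threshold given in [12] for accuracy $\epsilon$ and confidence $1-\delta$. We only use that it is at most polynomial in $k$ and $1/(\epsilon\delta)$. We analyze the infinite run obtained by never stopping, and then ask when step 4 would have ended it. We assume that the votes are exact. Approximate votes change the law of the run by at most the sum of their total variation errors.

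Let $\rho(f,g)=\mu\{fg<0\}$ and $p_k(x)=\pi_k(g(x)>0)$. The *query rate* and the *error* after $k$ labels are

$$q_k=\int 2p_k(1-p_k)\,d\mu,\qquad \mathrm{err}_k=\int\rho(f,g)\,d\pi_k(g).$$

The rate $q_k$ is positive, and it is the posterior expectation of $\mathrm{err}_k$. The next query has density $2p_k(1-p_k)/q_k$ with respect to $\mu$. Its *expected information gain* is the mean of the binary entropy of $p_k$ under this density.

The Hilbert space of the kernel becomes the Fock space $\mathcal H$ of series $\varphi=\sum c_\alpha z^\alpha/\sqrt{\alpha!}$ with real coefficients and $\|\varphi\|^2=\sum c_\alpha^2<\infty$. We use the following standard facts [4], the last of which holds for every entire $\psi$:

$$\|\varphi\|^2=\pi^{-d}\!\int_{\mathbb C^d}|\varphi|^2e^{-|w|^2}dw,\quad |\varphi(z)|\le\|\varphi\|e^{|z|^2/2},\quad |\psi(z)|^2e^{-|z|^2}\le C\!\int_{|w-z|\le1}|\psi|^2e^{-|w|^2}dw.\tag{2}$$

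Every posterior $\pi$ is a Gaussian measure conditioned on a convex set, and so it has three further properties.

- **(P1)** If $\|g-g'\|\ge t$ whenever $g\in A$, $g'\in B$ and $g-g'\in\mathcal H$, then $\pi(A)\pi(B)\le e^{-t^2/4}$. This is Maurey's argument [19]. In finite dimension the Prékopa–Leindler inequality gives $\gamma(A)\gamma(B)\le e^{-t^2/4}\gamma(\frac{A+B}2)^2$. This passes to compact subsets of the version space by projecting on finitely many coefficients, and then to measurable subsets.
- **(P2)** If $N$ is a seminorm and $\pi(N\le u)\ge0.8$, then $\pi(N>su)\le2^{-s}$ for all $s\ge1$ (Borell's lemma [5]).
- **(P3)** For each $x$ the variable $g(x)$ is log-concave under $\pi$. Hence its density is at most the reciprocal of its standard deviation [17].

## 3 KQBC with the Gaussian Kernel - A Bound on the Number of Labels

Our main result is that the conclusions of [10] hold in this infinite-dimensional setting.

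**Theorem 1** *Let $d\ge4$. Almost surely on the event that the target takes both signs on $\Omega$, there is $c>0$ such that:*

1. *The expected information gain of every query is at least $c$.*
2. *For all large $k$, both $q_k$ and $\mathrm{err}_k$ are at most $\exp(-ck^{1/d})$.*
3. *KQBC asks for $O(\log^dn)$ of the first $n$ labels, and step 4 stops it after $O(\log^d\frac1{\epsilon\delta})$ labels.*

The constants depend on the target and on the run, but not on $k,n,\epsilon,\delta$. Section 5 shows that the exponent is optimal, and that neither constant targets nor $d=1$ can be included.

The proof rests on the next theorem, which is proved in section 4. Let $Z_f=\{x\in\mathbb R^d:f(x)=0\}$, and let $\|g\|_r$ be the supremum of $|g|$ on the ball of radius $r$ in $\mathbb C^d$.

**Theorem 2** *Let $d\ge4$. For $\gamma$-almost every $f$, every bounded open $U\subset\mathbb R^d$ which meets $Z_f$, and every $r$, there is $C$ such that*

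$$\|\varphi\|_r\le CL^{-3/5}\Big(\|\varphi\|+e^L\sup_{Z_f\cap U}|\varphi|\Big)\qquad\text{for all }\varphi\in\mathcal H,\ L\ge1.\tag{3}$$

What matters is that $3/5>1/2$. Suppose that the boundary is known to accuracy $e^{-L}$. By (3), creating an island takes a perturbation of norm about $L^{3/5}$. By (P1) this has posterior probability $\exp(-cL^{6/5})$, which is negligible next to $e^{-L}$. Hence almost all queries fall near the boundary, where they are informative.

We use the following notation.

- $C$ and $c$ are positive constants which may change from line to line.
- $r$ is fixed so that $\bar\Omega$ lies in the ball of radius $r-2$.
- $N_f(g)=\sup_{Z_f\cap\Omega}|g|$.
- An entire function $f_*$ with real coefficients is *regular* if it takes both signs on $\Omega$, and $0$ is a regular value of its restrictions to $\mathbb R^d$ and to $\partial\Omega$.

Since $\xi_0$ in (1) has a density, Sard's theorem shows that almost every target which takes both signs is regular.

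**Lemma 1** *Let $d\ge2$ and let $f_*$ be regular. There are $\kappa,a,C>0$ such that $W=\{g:\|g-f_*\|_r\le2\kappa\}$ has the following properties.*

1. *Let $S=Z_{f_*}\cap\bar\Omega$. There is a diffeomorphism $\Phi$ from $S\times[-a,a]$ onto $\{x\in\bar\Omega:|f_*(x)|\le a\}$ with $f_*(\Phi(z,s))=s$. Every $g\in W$ satisfies $\frac12\le\partial_sg(\Phi(z,s))\le\frac32$, and has the sign of $f_*$ at the points of $\bar\Omega$ where $|f_*|\ge a/2$.*
2. *$N_{f_0}(g)\le C\|g\|_r\,\rho(f_0,g)^{1/d}$ for every $f_0\in W$ and every $g$.*
3. *For $\theta\le\frac12$, $W$ can be divided into $\exp(C\log^d\frac1\theta)$ parts of $\rho$-diameter at most $\theta$.*
4. *There is a box inside $\Omega$ in which the zero set of every $g\in W$ is a graph over the same $(d-1)$-dimensional coordinate cube.*

**Proof:** 1) By regularity and a partition of unity, for small $a$ there is a smooth vector field, tangent to $\partial\Omega$, along which $f_*$ has derivative 1 on $\bar\Omega\cap\{|f_*|\le a\}$. Let $\Phi$ be its flow. Cauchy's estimate gives $|\nabla g|\le\|g\|_r$ on the real ball of radius $r-1$, so the rest holds for small $\kappa$.

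2) Let $x\in Z_{f_0}\cap\Omega$ and $u=|g(x)|/\|g\|_r\le1$. The sign of $g$ is constant on the open ball of radius $u$ around $x$. By property 1, moving from $x$ along the flow in either direction reaches points in the ball of radius $u/2$ where $f_0\ge cu$ and where $f_0\le-cu$. Since $f_0$ is Lipschitz and $\partial\Omega$ is smooth, $f_0$ takes each sign on a subset of the larger ball of measure at least $cu^d$. Thus $\rho(f_0,g)\ge cu^d$.

3) and 4) Cover $S$ by finitely many small open boxes, one of them inside $\Omega$, in each of which some partial derivative of $f_*$ does not vanish. By the holomorphic implicit function theorem, the boxes and $\kappa$ can be chosen so that in each box the zero set of every $g\in W$ is the graph of a function of $d-1$ coordinates, and this function is holomorphic and uniformly bounded on a polydisc twice as large as the base of the box. The signs of $g$ on the two sides of each graph, and outside the boxes, are the same for all $g\in W$. Each graph is determined up to $c\theta$ by $O(\log^{d-1}\frac1\theta)$ Taylor coefficients with $O(\log\frac1\theta)$ bits each. □

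Given a regular $f_*$ and an integer $M$, consider the set of all $f$ with $\|f-f_*\|_r<\kappa$ which satisfy (3) for $U=\Omega$ with constant $M$. We call such a set a *cell*. By separability and theorem 2, countably many cells cover almost all targets which take both signs.

In the next two lemmas $F$ is a cell, $W\supset F$ is the corresponding set from lemma 1, and $\beta>0$. We let $\pi$ be any posterior with $\pi(F)\ge\beta$, and write $p$ and $q$ for its vote probability and query rate. Constants may depend on $F$ and $\beta$, but not on $\pi$.

**Lemma 2** *There is $q_0>0$ such that $\pi(W)\ge1-q^2$ whenever $q\le q_0$.*

**Proof:** The set $F$ is bounded in $\|\cdot\|_r$, and $\|\varphi\|_r\le e^{r^2/2}\|\varphi\|$. So (P1) with $A=F$ gives $\pi(\|g\|_r\le C)\ge0.9$.

Since $q=\iint\rho\,d\pi\,d\pi$, there is $f_0\in F$ with $\int\rho(f_0,g)\,d\pi(g)\le q/\beta$. Write $N=N_{f_0}$. Markov's inequality and property 2 of lemma 1 give $\pi(N\le Cq^{1/d})\ge0.8$. By (P2), for small $q$,

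$$\pi\big(N>q^{1/(2d)}\big)\le q^2/2.$$

Let $A$ and $B$ be the parts of $F$ and of the complement of $W$, respectively, on which $N\le q^{1/(2d)}$. Then $\pi(A)\ge\beta/2$. Suppose that $\varphi\in\mathcal H$ is the difference of an element of $A$ and an element of $B$. Applying (3) for $f_0$ with $L=\frac1{2d}\log\frac1q$, we get

$$\kappa\le\|\varphi\|_r\le ML^{-3/5}(\|\varphi\|+2).$$

For small $q$ this gives $\|\varphi\|\ge cL^{3/5}$. By (P1), $\pi(B)\le\frac2\beta\exp(-cL^{6/5})\le q^2/2$. □

Once islands are excluded we can argue one line at a time, in the spirit of [10].

**Lemma 3** *There is $c_1\in(0,\frac12)$ such that $\mu\{c_1\le p\le1-c_1\}\ge c_1q$.*

**Proof:** Assume first that $q$ is small enough for lemma 2, and that $q^2\le\frac18$. Fix $z\in S$ and let $x_s=\Phi(z,s)$. The function $p(x_s)$ is continuous in $s$. It is at most $q^2$ at $s=-a/2$ and at least $1-q^2$ at $s=a/2$. Choose $s_0$ between these values with $p(x_{s_0})=\frac12$, and let $Y=g(x_{s_0})$ and $m=E_\pi|Y|$.

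If $g\in W$ and $|s-s_0|>2|Y|$, then $g(x_s)$ has the sign of $s-s_0$. Therefore

$$\int_{-a}^a\min(p,1-p)(x_s)\,ds\le\min(4m+2aq^2,\ a).\tag{4}$$

The median of $Y$ is 0, so $m$ is at most the standard deviation of $Y$. By (P3), $\pi(|Y|\le m/16)\le\frac18$. If $g\in W$ and $|s-s_0|\le\min(m/24,a/2)$, then $|g(x_s)-Y|\le m/16$. For such $s$ we get $|p(x_s)-\frac12|\le\frac18+q^2\le\frac14$.

Hence the set of $s$ with $\frac14\le p(x_s)\le\frac34$ has length $\lambda(z)\ge\min(m/12,a)$, and (4) is at most $48\lambda(z)+2aq^2$. Outside the image of $\Phi$ we have $\min(p,1-p)\le q^2$. On the image, $\mu$ is within constant factors of $dz\,ds$. Integrating over $z$ gives

$$q\le2\int\min(p,1-p)\,d\mu\le C\mu\{\tfrac14\le p\le\tfrac34\}+Cq^2.$$

This proves the lemma for $q$ below some constant $q_1$. If $q\ge q_1$, then $\mu\{\min(p,1-p)\ge q_1/4\}\ge q$ follows directly from the definition of $q$. □

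**Proof (theorem 1):** Fix a cell $F$. Stopping at the first $k$ with $\pi_k(F)<\beta$ shows that

$$\Pr\big[f\in F,\ \inf_k\pi_k(F)<\beta\big]\le\beta.\tag{5}$$

It is therefore enough to prove the theorem on the event $\mathcal E=\{f\in F,\ \inf_k\pi_k(F)\ge\beta\}$, for each $\beta>0$.

Call a query *balanced* if $c_1\le p_k\le1-c_1$ at that instance. By lemma 3, whenever $\pi_k(F)\ge\beta$ the next query is balanced with conditional probability at least $c_1^2$. This proves part 1.

A balanced query multiplies $\gamma(V_k)$ by at most $1-c_1$. By Azuma's inequality and the Borel–Cantelli lemma there is $c_2>0$ such that, almost surely on $\mathcal E$,

$$\gamma(V_k)\le e^{-c_2k}\quad\text{for all large }k.\tag{6}$$

Let $\theta=\exp(-c_3k^{1/d})$. For small $c_3$ and large $k$, lemma 1 divides $F$ into at most $e^{c_2k/2}$ parts of diameter at most $\theta^2$. Choose a representative in each part, and let $\hat f$ be the representative of the target. We bound the probabilities of two events contained in $\{f\in F\}$.

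- *All of $q_0,\dots,q_{k-1}$ exceed $\theta$, and $f$ and $\hat f$ disagree on one of the first $k$ queries.* While $q_i>\theta$, the next query has density at most $1/\theta$ with respect to $\mu$, given the target and the past. So this event has probability at most $k\theta$.
- *$f$ and $\hat f$ agree on the first $k$ queries, and $\gamma(V_k)\le e^{-c_2k}$.* Fix the instances and the random bits of the algorithm, which are independent of $f$. The possible sets $V_k$ are then the leaves of a decision tree, and at most $e^{c_2k/2}$ leaves contain a representative. So this event has probability at most $e^{-c_2k/2}$.

Both bounds are summable in $k$. Together with (6) they show that, almost surely on $\mathcal E$, $\min_{i<k}q_i\le\theta$ for all large $k$.

Each $p_k(x)$ is a martingale, so $q_k$ is a supermartingale. Hence $\Pr[\min_{i<k}q_i\le\theta,\ q_k>k^2\theta]\le k^{-2}$. Markov's inequality also gives $\Pr[\mathrm{err}_k>k^2q_k]\le k^{-2}$. The Borel–Cantelli lemma proves part 2.

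The number of instances from query $k$ to query $k+1$ is geometric with parameter $q_k$. It is less than $1/(k^2q_k)$ with probability at most $k^{-2}$. So for all large $k$ it exceeds $\exp(ck^{1/d})$, which proves part 3. □

## 4 A Piece of the Boundary Controls the Whole Function

We now prove theorem 2. If $\varphi$ vanished on the complex zero set of $f$, then $\varphi/f$ would be holomorphic. It would also be small far from the origin, where $f$ has size about $e^{|z|^2/2}$, while $|\varphi|^2e^{-|z|^2}$ is integrable. Here $\varphi$ is only small on a real piece of the zero set. We show that the Taylor coefficients of the quotient are still well behaved along most Brownian paths in the zero set, and this is enough for a mean value inequality.

Throughout this section $d\ge4$, and we use the following notation.

- $\gamma_0$ is the law of (1) with the constant term removed. Until the last paragraph of the section $f\sim\gamma_0$, so $f(0)=0$.
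- $\eta=1/100$. The radius $R$ runs through the sequence $R_n=\exp((1+\eta)^n)$, and $J=\lceil7\log R/\log\log R\rceil$.
- $U$ is a neighborhood of 0 in $\mathbb R^d$. A function $\varphi\in\mathcal H$ is *$R$-small* if $\|\varphi\|\le1$ and $|\varphi|\le\exp(-R^{4+3\eta})$ on $Z_f\cap U$.
- A *slice* is a pair $(e,P)$, where $e$ is a real unit vector and $P$ is a two-dimensional complex subspace of $e^\perp\subset\mathbb C^d$.
- $I(\varphi,P)$ is the integral of $|\varphi(w)|^2e^{-|w|^2}$ over $\{w:|w|\ge R^{1-\eta}/2,\ \operatorname{dist}(w,P)\le2\}$.
- For $z,v\in\mathbb C^d$ with $\partial_vf(z)\ne0$, the coefficients $h_j(z;v)$ are defined by
$$\frac{\varphi(z+tv)-\varphi(z)}{f(z+tv)-f(z)}=\sum_{j\ge0}h_j(z;v)\,t^j.$$

Suppose that the coefficients of $t,\dots,t^{j+1}$ are bounded by $A$ in the denominator and by $B$ in the numerator. Division of power series gives $|\partial_vf|\,|h_j|\le B+A\sum_{i<j}|h_i|$, and by induction

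$$|h_j(z;v)|\le\frac{B\,(2A)^j}{|\partial_vf(z)|^{j+1}}.\tag{7}$$

Moreover, $(\partial_vf)^{j+1}h_j$ is a polynomial in the derivatives of $f$ and $\varphi$, and is linear in $\varphi$.

**Lemma 4** *Fix a slice. Almost surely, for all large $R$:*

1. *$|f(z)|\le R^Ce^{|z|^2/2}$ for $|z|\le3R$.*
2. *$|\nabla f(z)|\ge R^{-C}e^{|z|^2/2}$ at every zero $z\in P$ of $f$ with $|z|\le R$. Here $\nabla$ is the gradient in $\mathbb C^d$.*

**Proof:** 1) Since $E|f(w)|^2\le e^{|w|^2}$, the integral of $|f|^2e^{-|w|^2}(1+|w|)^{-2d-1}$ is almost surely finite. Apply the last inequality in (2).

2) Let $T(z)=e^{-|z|^2/2}\big(f(z),\nabla f(z)-\bar zf(z)\big)\in\mathbb C^{d+1}$. Under $\gamma$ its Hermitian covariance is the identity. Removing the constant term subtracts a matrix of norm $(1+|z|^2)e^{-|z|^2}$. So for $|z|\ge u>0$ the covariance is at least $\lambda$ times the identity, where $\lambda=\lambda(u)>0$.

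The real quadratic form $\sigma(v)=E(\operatorname{Re}\langle T,v\rangle)^2$ therefore satisfies $\sigma(v)+\sigma(iv)\ge\lambda|v|^2$. Every real subspace of $\mathbb C^{d+1}$ of dimension $d+2$ contains a complex line. Hence $\sigma$ has at least $d+1\ge5$ eigenvalues of size at least $\lambda/2$, and $\Pr[|T(z)|\le2s]\le Cs^5$.

By part 1 and Cauchy's estimates at radius $1/R$, the map $T$ is $R^{b}$-Lipschitz on $\{|z|\le R\}$ for large $R$, where $b$ depends only on $d$. Let $s=R^{-4b-5}$, and take an $sR^{-b}$-net of $P\cap\{u\le|z|\le R\}$ with at most $C(R^{b+1}/s)^4$ points. The probability that $|T|\le2s$ at some net point is at most $C/R$. By the Borel–Cantelli lemma, $|T|\ge s$ on the whole set for all large $R$. This holds for every rational $u>0$. Near the origin we use $\nabla f(0)\ne0$. □

**Lemma 5** *Fix a slice. Almost surely, for every $U$ and all large $R$, every $R$-small $\varphi$ satisfies*

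$$|h_j(0;e)|^2\le R^{-2+2\eta}\,I(\varphi,P)+R^{-5}\qquad(0\le j\le J).$$

**Proof:** Constants, and the meaning of "large $R$", may depend on $f$, the slice and $U$. They do not depend on $\varphi$ or $j$. Write $h_j(z)=h_j(z;e)$.

*Step 1: Brownian motion on a curve.* Almost surely $\partial_ef(0)\neq0$, and the curve $\{z\in P:f(z)=0\}$ is smooth at 0. Let $\Gamma$ be its irreducible component through 0, viewed as a Riemann surface by normalization. Let $D$ be the connected component of 0 in $\Gamma\cap\{|z|<2R\}$. By Jensen's formula [16] and lemma 4, the area of $D$ is at most $CR^4$.

Let $X_s$ be Brownian motion on $\Gamma$ for the induced metric, started at 0 and run until it leaves $D$. Subharmonic functions of $X_s$ are local submartingales, and $|X_s|^2-2s$ is a martingale.

The function $\log(u^2+|z-w|^2)$ is plurisubharmonic in $z$, and its Levi form is at least $1/(4u^2)$ where $|z-w|\le u$. Dynkin's formula gives

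$$E\big[\text{time spent within distance }u\text{ of }w\big]\le Cu^2\log R\qquad(u\ge1,\ |w|\le3R).\tag{8}$$

Let $G$ be the Green function of $D$ with pole 0, which is the density of the expected occupation time. Consider the compact set

$$\Lambda=\{z\in D:\ |z|\le R,\ G(z)\le R^{-2-\eta/2}\}.$$

The probability of hitting $\Lambda$ is the integral of $G$ against the equilibrium measure of $\Lambda$, whose total mass is the capacity of $\Lambda$ in $D$ (see [14]). The capacity is at most the Dirichlet energy of $\min(1,2-|z|/R)$, which is at most $CR^2$. Hence

$$\Pr[X\text{ hits }\Lambda]\le CR^{-\eta/2}.\tag{9}$$

*Step 2: the poles of $h_j$ nearly cancel.* Let $e_1=e,e_2,\dots,e_d$ be a real orthonormal basis, and let $\omega$ run over the roots of $\omega^{j+1}=1$. Define

$$h_{j,i}(z)=\frac1{j+1}\sum_\omega h_j(z;e+2\omega e_i),\qquad E_{j,i}=(h_j-h_{j,i})\,(\partial_ef)^{j+1}\prod_\omega(\partial_{e+2\omega e_i}f)^{j+1}.$$

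Then $E_{j,i}$ is entire and linear in $\varphi$. By (2), (7) and lemma 4, on $\{|z|\le2R\}$ it is at most $\exp(CJ^2R^2)\le\exp(R^{2+\eta})$ in absolute value.

Suppose that $f(z)=0$, and replace $\varphi$ by a function of the form $f\psi$ with $\psi$ holomorphic near $z$. Then $h_j(z;v)=\partial_v^j\psi(z)/j!$ is a polynomial of degree at most $j$ in $v$. Averaging over the roots of unity gives $h_{j,i}(z)=h_j(z)$, so $E_{j,i}(z)=0$. This is a polynomial identity in the derivatives of $f$ and $\psi$, so it also holds where a denominator vanishes.

Since $\partial_ef(0)\ne0$, on a small polydisc around 0 there is a holomorphic projection $\Pi$ onto $\{f=0\}$ along $e$, which maps real points into $Z_f\cap U$. The function $\varphi\circ\Pi$ is bounded by $C$ on the polydisc, and by $\exp(-R^{4+3\eta})$ at its real points. The two-constants theorem, applied to one variable at a time, bounds it by $\exp(-cR^{4+3\eta})$ on the polydisc of half the radius.

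The difference $\varphi-\varphi\circ\Pi$ is a holomorphic multiple of $f$. So at zeros of $f$ near 0 we may compute $E_{j,i}$ from $\varphi\circ\Pi$ instead of $\varphi$. By (7) and Cauchy's estimates, on a fixed small disc $\Delta\subset\Gamma$ around 0,

$$|E_{j,i}|\le C^{J^2}\exp(-cR^{4+3\eta}).$$

Thus $R^{2+\eta}-\log|E_{j,i}|$ is nonnegative and superharmonic on $D$ (or identically infinite), and it is at least $cR^{4+3\eta}$ on $\bar\Delta$. By (8) and Harnack's inequality on a fixed annulus, $G\le C\log R$ on $\partial\Delta$. The minimum principle now shows that the superharmonic function is at least $cR^{4+3\eta}G/\log R$ on $D\setminus\Delta$. For large $R$ we obtain

$$|E_{j,i}(z)|\le\exp(-R^{2+2\eta})\qquad\text{whenever }G(z)\ge R^{-2-\eta/2}.\tag{10}$$

Call $z\in D$ *safe* if

$$|z|\le R,\qquad G(z)\ge R^{-2-\eta/2},\qquad|\partial_ef(z)|\ge\exp(-R^{2+\eta}).$$

At a safe point choose $i$ which maximizes $|\partial_{e_i}f(z)|$. By lemma 4, for every $\omega$,

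$$|\partial_{e+2\omega e_i}f(z)|\ge|\partial_{e_i}f(z)|\ge R^{-C}e^{|z|^2/2}.$$

Then (10) gives $|h_j(z)-h_{j,i}(z)|\le1$. Cauchy's estimates at radius $1/R$ allow $A=B=R^{CJ}e^{|z|^2/2}$ in (7), so $|h_{j,i}(z)|\le R^{CJ^2}$. We conclude that

$$\log|h_j(z)|\le C\log^3R\qquad\text{at every safe point.}\tag{11}$$

*Step 3: stopping.* Let $\zeta$ be uniform on $[0,R^{2-\eta}]$ and independent of $X$. Let $\tau$ be the minimum of $\zeta$ and the first time at which one of the three inequalities defining safety becomes an equality. Call the path *good* if $\tau=\zeta$ and $|X_\zeta|\ge R^{1-\eta}$. There are four ways to fail.

- The path reaches $|z|=R$ by time $\zeta$. Since $|X_s|^2-2s$ is a martingale, this has probability at most $2R^{-\eta}$.
- The path hits $\Lambda$. This is bounded by (9).
- The path is stopped because $\partial_ef$ is small. Up to time $\tau$, the process $\log|\partial_ef(X_s)|$ is a bounded martingale which starts at a fixed value and stays below $R^2$. So it reaches $-R^{2+\eta}$ with probability at most $2R^{-\eta}$.
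- We have $\tau=\zeta$ and $|X_\zeta|<R^{1-\eta}$. By (8) this has probability at most $CR^{-\eta}\log R$.

Hence the path is good with probability at least $1-CR^{-\eta/2}$.

*Step 4: a sharper bound at the endpoint.* For $z\in P$ write $f(z+te)=f(z)+\sum_{l\ge1}a_l(z)t^l$, and define

$$Q(z)=\frac{e^{|z|^2/2}+2\big(\sum_l|a_l(z)|^2\big)^{1/2}}{|a_1(z)|}\ge1,\qquad b(z)=e^{-|z|^2/2}\sup_{|t|\le1}|\varphi(z+te)|.$$

By (7),

$$|h_j(z)|\le b(z)\,Q(z)^{j+1}.\tag{12}$$

The law of $f$ is invariant under real rotations. So the functions $\sqrt{l!}\,a_l$ are independent copies of (1) on $e^\perp$, and they are independent of $f|_P$. For fixed $z$ we have $E\sum_l|a_l(z)|^2\le2e^{|z|^2}$. Also, either the real or the imaginary part of $a_1(z)$ is Gaussian with variance at least $e^{|z|^2}/2$. The Cauchy–Schwarz inequality gives $E\,Q(z)^{1/3}\le C_0$, an absolute constant.

Let $Y_n$ be the Brownian expectation of $\log Q$ at the position of $X$ at time $\zeta$, or at its first visit to $|z|=R_n$ if that is earlier. The law of this position depends only on $f|_P$, so it is independent of the $a_l$. By Jensen's inequality $E\,e^{Y_n/3}\le C_0$. Hence almost surely $Y_n\le\sqrt n$ for all large $n$. Since $\log\log R_n=n\log(1+\eta)$, we get

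$$(J+1)Y_n=o(\log R).\tag{13}$$

*Step 5: the mean value inequality.* Fix $f$, and let $E$ denote expectation over the path and $\zeta$. The function $\log\max(|h_j|,R^{-3})$ is subharmonic on $\Gamma$ away from the zeros of $\partial_ef$, and is bounded on the safe set. Its value at 0 is therefore at most its expectation at $X_\tau$. We use (12) on good paths and (11) on the others:

$$\log|h_j(0)|\le E\log\max\big(b(X_\tau)\mathbf 1_{\rm good},R^{-3}\big)+(J+1)Y_n+CR^{-\eta/2}\log^3R.$$

By (13) and Jensen's inequality,

$$|h_j(0)|^2\le R^{o(1)}\Big(E\big[b(X_\tau)^2\mathbf 1_{\rm good}\big]+R^{-6}\Big).$$

For $z\in P$ we have $|z+te|^2=|z|^2+|t|^2$, so (2) gives $b(z)^2\le C\int_{|w-z|\le2}|\varphi|^2e^{-|w|^2}dw$. By (8), the probability that the path is good and ends within distance 2 of a given $w$ is at most $CR^{-2+\eta}\log R$. This probability is zero unless $w$ lies in the region which defines $I(\varphi,P)$. So the last expectation is at most $CR^{-2+\eta}(\log R)\,I(\varphi,P)$. □

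It remains to average over slices.

**Proof (theorem 2):** Choose $e$ uniformly, and then choose $P$ uniformly in $e^\perp$. Fix a nonzero $w\in\mathbb C^d$. For $\operatorname{dist}(w,P)\le2$ we first need $|w\cdot e|\le2$, which has probability at most $C/|w|$. Given such an $e$, the projection of $w$ on $e^\perp$ must be within distance 2 of $P$. Since $P$ has complex codimension $d-3\ge1$ in $e^\perp$, this has probability at most $C/|w|^2$. Therefore, when $\|\varphi\|\le1$,

$$E\,I(\varphi,P)\le CR^{-3+3\eta}.$$

By Fubini's theorem, almost every $f$ satisfies lemma 5 for almost every slice. Fix such an $f$ and fix $U$. For large $R$ the inequality of lemma 5 holds on a set of slices of probability at least $\frac34$, simultaneously for all $R$-small $\varphi$. For each such $\varphi$, Markov's inequality gives $I(\varphi,P)\le CR^{-3+3\eta}$ with probability at least $\frac34$. So for at least half of the directions $e$,

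$$|h_j(0;e)|\le R^{-2.47}\qquad(0\le j\le J).$$

Let $\varphi_m$ be the homogeneous part of $\varphi$ of degree $m$. From $\varphi(te)-\varphi(0)=f(te)\sum_jh_j(0;e)t^j$ we get $|\varphi_m(e)|\le CJR^{-2.47}$ for these directions and $1\le m\le J$. By homogeneity the same bound holds on half of the real unit ball.

The Remez inequality [6] says that a polynomial of degree $m$ which is bounded by 1 on half of the ball is bounded by $(8d)^m$ on all of it. It is then bounded by $C^m$ on the complex ball of radius $r$. Note that $C^J=R^{o(1)}$. For the remaining terms we have $|\varphi(0)|\le\exp(-R^4)$ and $\sum_{m>J}\|\varphi_m\|_r\le\sum_{m>J}r^m/\sqrt{m!}\le R^{-3}$. So for large $R$, every $R$-small $\varphi$ satisfies $\|\varphi\|_r\le R^{-2.46}$.

Given a large $L$, choose $n$ with $R_n^{4.03}\le L<R_{n+1}^{4.03}=R_n^{4.0703}$. If the bracket in (3) equals 1 then $\varphi$ is $R_n$-small, and $\|\varphi\|_r\le R_n^{-2.46}\le L^{-3/5}$. Bounded values of $L$ are covered by (2). This proves (3) for $\gamma_0$-almost every $f$ and all neighborhoods $U$ of 0.

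Finally let $f\sim\gamma$. For $x\in\mathbb R^d$ let $(\mathcal T_xg)(z)=g(x+z)e^{-x\cdot z-|x|^2/2}$. This map is an isometry of $\mathcal H$ and preserves $\gamma$. Given $f(x)=0$, the law of $\mathcal T_xf$ is $\gamma_0$. Call $x\in Z_f$ exceptional if $\mathcal T_xf$ lies in the $\gamma_0$-null set excluded above. The coarea formula, applied with all coefficients but $\xi_0$ held fixed, shows that the expected surface measure of the exceptional points is

$$\int E\big[\,|\nabla f(x)|\,\mathbf 1_{x\text{ exceptional}}\ \big|\ f(x)=0\big]\,\big(2\pi e^{|x|^2}\big)^{-1/2}dx=0.$$

Almost surely $Z_f$ is a smooth hypersurface. So every open set which meets $Z_f$ contains a zero $x$ which is not exceptional. Applying (3) to $\mathcal T_xf$ and $\mathcal T_x\varphi$, with radius $r+|x|$, gives (3) for $f$ and $\varphi$ with a different constant. □

## 5 Lower Bounds

We first show that the exponent in theorem 1 cannot be improved by any method.

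**Theorem 3** *Let $d\ge2$. Consider a randomized learner which asks arbitrary yes/no questions about $f$ and outputs a classifier after each answer. Almost surely on the event that $f$ takes both signs on $\Omega$, its error after $k$ questions exceeds $\exp(-k^{1/d}\log k)$ for all large $k$.*

**Proof:** It is enough to consider targets in one set $W$ from lemma 1. Let $\theta=\exp(-k^{1/d}\log k)$. Once the random bits are fixed there are at most $2^k$ possible outputs. Suppose that one of them is within $\theta$ of some $f_0\in W$. By property 2, every $f\in W$ within $\theta$ of the same output satisfies $N_{f_0}(f)\le C\theta^{1/d}$. We bound the probability of this inequality.

By property 4, $Z_{f_0}\cap\Omega$ contains a graph over a fixed cube in $d-1$ coordinates. Condition on all the $\xi_\alpha$ except those of the monomials of degree at most $m$ in these coordinates. Two choices of the remaining coefficients which both satisfy the inequality differ by a polynomial bounded by $C\theta^{1/d}$ on the cube. So each free $\xi_\alpha$ is confined to an interval of length $C^m\sqrt{m!}\,\theta^{1/d}$.

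For $m=\lfloor ck^{1/d}\rfloor$ with $c$ small, this length is at most $\theta^{1/(2d)}$. There are at least $cm^{d-1}$ free coefficients, so the probability is at most $\exp(-ck\log k)$. This remains summable after multiplication by $2^k$. □

Next we show that when the boundary is empty or finite, the search for islands dominates.

**Theorem 4** *Almost surely on the event that $f$ has constant sign on $\Omega$, there is $c>0$ with $q_k\ge ck^{-2-2/d}$ for all $k\ge1$. If $d=1$, this holds almost surely with no condition on $f$.*

**Proof:** Let $h$ be a function whose Hessian has eigenvalues in $[1,2]$ on the convex hull of $\Omega$, and suppose that

$$|\nabla h(x_0)|\le\ell/16,\qquad-\ell^2/4\le h(x_0)\le-\ell^2/8.\tag{14}$$

Then $h$ is negative within distance $\ell/4$ of $x_0$, and positive at distance at least $\ell$. Also, any fixed open subset of $\Omega$ contains a ball of radius $\ell=ck^{-1/d}$ which misses the first $k$ queries. We take $x_0$ to be the center of such a ball.

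Suppose that $f$ is positive on $\Omega$; the negative case is symmetric. With positive prior probability, the part of $g$ of degree at least 2 is close to $\frac34|x|^2$. The independent affine part then makes $h=g$ satisfy (14) with probability at least $c\ell^{d+2}$. These functions belong to $V_k$. So do the positive functions, which have positive prior probability. Hence $p_k(1-p_k)\ge c\ell^{d+2}$ within distance $\ell/4$ of $x_0$, and $q_k\ge c\ell^{2d+2}$.

Now let $d=1$. Fix disjoint closed intervals $I_0,\dots,I_m\subset\Omega$ with rational endpoints. For $z\in I_1\times\dots\times I_m$ let $w_z(x)=\prod_i(x-z_i)$. Let $A$ be the set of $g$ whose sign on $\Omega$ is that of some $w_z$. Countably many sets $\pm A$ cover almost all targets. By (5), which holds for any measurable set, we may assume that $\inf_k\pi_k(A)>0$.

Let $T_k$ be the set of $z$ for which $w_z$ agrees with the known labels. The vector $(g(z_i))_{i\le m}$ is nondegenerate, so the Kac–Rice formula gives $\gamma(A\cap V_k)\le C\operatorname{vol}(T_k)$.

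Choose the query-free ball inside $I_0$. Condition on the part $g_+$ of $g$ of degree at least $m+2$, which is close to $\frac34x^{m+2}$ with positive probability. The functions with this upper part which vanish at $z_1,\dots,z_m$ are

$$g=w_zh,\qquad h(x)=g_+[z_1,\dots,z_m,x]+u+vx\qquad(u,v\in\mathbb R),$$

where the bracket is a divided difference. We have $1\le h''\le2$, and (14) holds for a bounded set of $(u,v)$ of area $c\ell^3$.

On this set the map from $(z,u,v)$ to the lower coefficients of $g$ is bounded and one-to-one. Up to a constant factor, its Jacobian is $\prod_i|g'(z_i)|$ divided by the Vandermonde determinant of $z$, and so it is bounded below. Hence the functions obtained from $z\in T_k$ have prior probability at least $c\ell^3\operatorname{vol}(T_k)$. They belong to $V_k$, and within distance $\ell/4$ of $x_0$ their sign is opposite to that of the functions in $A$. Therefore $q_k\ge c\ell^4\pi_k(A)^2$. □

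In both cases the waiting time between queries grows only polynomially in $k$, so KQBC asks for at least $n^c$ of the first $n$ labels. Constant targets have positive probability, so the error averaged over the prior also decays only polynomially. This is why theorem 1 has to be stated target by target.

## 6 Summary of Results and Further Study

We have shown that the label savings of QBC survive the passage to the Gaussian kernel. In every dimension $d\ge4$, for almost every target which takes both labels, KQBC has information gain bounded below and stops after $O(\log^d\frac1{\epsilon\delta})$ labels. The power of the logarithm is the dimension of the input, although the feature space is infinite-dimensional, and it is optimal among all learners. The key step is that labels near the decision boundary rule out islands everywhere else.

We have not settled the dimensions $d=2$ and $d=3$. The argument of section 3 applies to them as soon as (3) is known with any exponent larger than $1/2$, but our slices leave too little room there. Our bounds are also asymptotic, and we do not know how many labels are needed before the rate sets in for a typical target. Finally, we have assumed noiseless labels and a correctly specified kernel. Since the proof relies on analytic continuation, it would be useful to know how much of the saving remains when the target is only close to analytic.
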